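# Majority Consensus for Three Agents: A Four-Execution Impossibility Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In majority consensus, three agents with binary inputs must each decide one of the input values, so that either all decide 1 or at least two decide 0. Goubault, Ledent and Rajsbaum showed that no deterministic algorithm solves this task in one round of their test-and-set model. Their argument uses common distributed knowledge and a knowledge gain theorem for simplicial models.

We prove the same theorem from the definitions, by applying one rule to four executions that share an input vector. We also show that, given validity, the agreement condition on three executions never yields a contradiction.

For completeness, we give short proofs of their other results on this task. It is solvable in one round of unreliable broadcast and in two rounds of test-and-set, but in no fixed number of rounds of immediate snapshot.

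## 1 Introduction

When consensus cannot be solved in a model of communication, one may ask whether a little disagreement helps. The *majority consensus* task of Attiya, Fraigniaud, Paz and Rajsbaum [1] lets three agents disagree, provided that two of them decide 0. With read/write memory, this does not help. The explanation in [1] is topological, in terms of local articulation points of the output complex. Attiya and Paz [2] have since given a topological characterization for general tasks and any number of agents.

Goubault, Ledent and Rajsbaum [8] examine the task in three models: unreliable broadcast, immediate snapshot and test-and-set. The new impossibility result of their paper, which we take as its main theorem, is that one round of test-and-set is not enough. We know of no proof of it other than theirs.

**From group knowledge to forced decisions.** The proof in [8] uses a formula in which individual knowledge is applied to common distributed knowledge. The formula is shown to fail at one world of the protocol complex, by inspecting its edge-connected components, and to hold throughout the output complex. The knowledge gain theorem [7] then excludes a decision map. The argument is given as a sketch, and a footnote explains that a full version must replace the output complex by a product update model.

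All of these steps can be avoided. The agreement condition amounts to one rule: *if two agents decide 1, so does the third*. Starting from views that contain no 0, four applications of this rule force an agent that has seen only a 0 to decide 1.

**Contributions.** Our main contribution is this four-execution proof (Theorem 5). It uses no modal logic, no topology and no auxiliary theorem. We show that it uses the fewest possible instances of the agreement condition (Proposition 6), and we extend it to a version of the model with more agents (Remark 7). We also give short proofs of the other solvability results of [8].

Reasoning along indistinguishable executions is classical [5], and repeated use of our rule is unit propagation for Horn clauses [4]. The last of our four executions is the world singled out in [8], and the first three replace the analysis of components made there. Our immediate snapshot proof is the standard round-by-round connectivity argument (see [3, 10]), and we claim no new idea for it.

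**Organization of the paper.** Section 2 fixes notation, and Section 3 defines the models and the task. All proofs are in Section 4. The main one, in Section 4.4, can be read directly after Section 4.1. Section 5 concludes.

## 2 Background

We use the setting of [8]. There are three agents $a,b,c$, and agent $i$ has an input $x_i\in\{0,1\}$. Input vectors are written $x_ax_bx_c$.

Communication takes place in rounds. A *communication graph* specifies which agents each agent hears in a round, and every agent hears itself. A *model* is a set of such graphs, any of which may occur in any round.

An agent's initial *view* is its input. After a round, its view lists the previous views of the agents it heard, with $\bot$ in the other positions. Views carry their owner's name. For example, $c[1\bot1]$ is the view of $c$ after one round in which it heard only $a$ and itself, both with input 1.

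An *$r$-round execution* consists of an input vector and a sequence of $r$ graphs of the model. Its *global state* is the triple of final views. In the language of [8], views are the vertices of the protocol complex and global states are its triangles.

**Definition 1.** An *$r$-round algorithm*, or *decision map*, assigns a value in $\{0,1\}$ to every view that occurs after $r$ rounds.

Algorithms are thus deterministic, and different agents may follow different rules.

## 3 Distributed computing

### 3.1 Three communication models

**Unreliable broadcast.** In each round, some nonempty set of agents broadcast successfully. Each agent hears exactly these agents and itself.

**Immediate snapshot.** Each round is described by a *schedule*, which is an ordered partition of the agents into blocks. An agent hears its own block and all earlier blocks. In the schedule $a\prec bc$, for instance, $a$ hears only itself, while $b$ and $c$ hear everyone. There are 13 schedules, of the forms
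$$ijk,\qquad i\prec jk,\qquad i\prec j\prec k,\qquad ij\prec k, \tag{1}$$
where $(i,j,k)$ ranges over the orderings of the agents.

**Test-and-set.** This model consists of the 9 schedules whose first block is a single agent, called the *winner* of the round. The other two agents are the *losers*. Everyone hears the winner, and an agent has won exactly when it hears only itself. A loser that hears both other agents is not told which of them won.

### 3.2 The task

**Definition 2.** An algorithm solves *majority consensus* if every execution satisfies two conditions.

- *Majority agreement:* all agents decide 1, or at least two decide 0.
- *Validity:* each decision is the input of some agent.

## 4 Solvability of majority consensus

### 4.1 Proving impossibility using forced decisions

Validity says precisely that everyone decides 0 on input $000$ and everyone decides 1 on input $111$. Majority agreement excludes precisely the outcomes with exactly two 1's, so it can be restated as follows.

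> **Forcing rule.** If two agents decide 1 in an execution, then so does the third.

A decision depends only on the view. Once it has been forced in one execution, it therefore holds in every execution where that view occurs.

### 4.2 In the unreliable broadcast model

The variant of the courteous algorithm [6] used in [8] has four cases. They can be merged into one instruction.

> **Broadcast algorithm.** Decide the smallest input received from another agent. If there is none, decide your own input.

**Proposition 3** ([8]). *This algorithm solves majority consensus for three agents in one round of unreliable broadcast.*

*Proof.* Every decision is an input. If some successful broadcaster has input 0, the other two agents decide 0. Otherwise everyone decides 1, since an agent that hears nobody else is itself a successful broadcaster. ∎

### 4.3 In the immediate snapshot model

**Theorem 4** ([1, 8]). *For every $r\ge0$, no $r$-round immediate snapshot algorithm solves majority consensus for three agents.*

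*Proof.* Call a function on the $r$-round global states *stable* if it takes the same value on any two states that differ in the view of only one agent. Given a solution, let $F$ equal 1 on the states where everyone decides 1, and 0 elsewhere. Then $F$ is stable by the forcing rule, and nonconstant by validity. We show by induction on $r$ that every stable function is constant.

For $r=0$, change the inputs one at a time.

Now let $F$ be stable on the $(r+1)$-round states. Write $X\cdot s$ for the result of applying schedule $s$ to an $r$-round state $X$. Consecutive schedules in the list (1) differ only in what one agent hears: first $i$, then $j$, then $i$. Every schedule belongs to such a list, and every such list starts with $abc$. Hence $F(X\cdot s)$ does not depend on $s$, and we denote it by $F'(X)$.

If $X$ and $Y$ differ only in the view of $k$, then so do $X\cdot(ij\prec k)$ and $Y\cdot(ij\prec k)$, because nobody else hears $k$. Thus $F'$ is stable. By induction it is constant, and so is $F$. ∎

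### 4.4 In the test-and-set model

**In one round.** We now come to the main theorem.

**Theorem 5** ([8]). *No one-round test-and-set algorithm solves majority consensus for three agents.*

*Proof.* Suppose that one does, and consider these four executions on input $101$.

| Schedule | View of $a$ | View of $b$ | View of $c$ |
|:--|:-:|:-:|:-:|
| $a\prec c\prec b$ | $1\bot\bot$ | $\boxed{101}$ | $1\bot1$ |
| $a\prec bc$ | $1\bot\bot$ | $101$ | $\boxed{101}$ |
| $c\prec ab$ | $\boxed{101}$ | $101$ | $\bot\bot1$ |
| $b\prec ac$ | $101$ | $\boxed{\bot0\bot}$ | $101$ |

A view containing no 0 also occurs on input $111$, under the same schedule, so its decision is 1. In each row, each unboxed view either contains no 0 or is boxed higher in the same column. Going down the table, the forcing rule therefore gives decision 1 to every boxed view. But the last of them, $b[\bot0\bot]$, also occurs on input $000$. This contradicts validity. ∎

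Geometrically, the views $a[101]$, $b[101]$ and $c[101]$ surround the hole left by the missing schedule $abc$. The first row forces a 1 at one corner of this hole. The other rows are the triangles attached to its three sides.

The next proposition is not needed for Theorem 5. It shows that no shorter table would work, even with several input vectors.

**Proposition 6.** *Let $S$ be a set of at most three one-round test-and-set executions of three agents. Some decision map satisfies validity in all executions and majority agreement in those of $S$.*

*Proof.* Start with decision 1 on the views containing no 0, and decision 0 on all others. While some execution of $S$ has exactly two 1's, *raise* the decision of its third view to 1. Each execution causes at most one raise. So the process stops after at most three raises, and majority agreement then holds on $S$.

Validity can fail only if a view containing no 1 is raised. Suppose that this first happens in an execution $E$, whose winner is $b$, say. Every view in $E$ contains $x_b$, so $x_b=0$. The winner's view contains no 1 and hence still has decision 0, so it is the view being raised.

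The views of $a$ and $c$ in $E$ contain a 0, so both were raised earlier. Let $E'$ be the execution that raised the view of $a$. That view records $x_b=0$, so the view of $b$ in $E'$ contains a 0 and must have been raised earlier still. Thus a view of each of the three agents was raised before the raise in $E$. This makes four raises, a contradiction. ∎

**Remark 7 (more agents).** The conclusion of [8] asks about larger systems. Take $n\ge3$ agents, and allow all ordered partitions whose first block is a singleton. Then every valid one-round algorithm has an execution in which exactly one agent decides 0.

Suppose otherwise, so that $n-1$ decisions equal to 1 force the last one. Give an agent $b$ input 0 and all others input 1. For any $w\ne b$, schedule the agents one at a time, with $w$ first and $b$ last. Only $b$ sees a 0, so everyone decides 1.

Now repeatedly merge the last two blocks, until only $w$ precedes the last block. Each merge changes one view, so everyone still decides 1. Hence every agent other than $w$ decides 1 when it hears the whole input vector. As there are at least two choices of $w$, this holds for every agent. In the schedule where $b$ comes first and the others form one block, $b$ is then forced to decide 1 after seeing only a 0, contrary to validity.

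**In two rounds.** We return to three agents. In [8], a two-round solution is obtained by repairing a one-round decision map. A direct solution comes from identifying the winner by elimination, as in the classical two-agent consensus algorithm from test-and-set [9]. Let $w$ be the winner of the first round.

> **Test-and-set algorithm.**
> - If you lose the second round, decide $x_w$.
> - If you win it, decide the largest input that you heard in the first round.

**Proposition 8.** *This algorithm solves majority consensus for three agents in two rounds of test-and-set.*

*Proof.* A loser of the second round holds the first-round views of at least two agents, including its own. Each view shows whether its owner won, and if two agents both lost, then the third is $w$. So the loser can identify $w$. It heard $x_w$ in the first round, and the algorithm is therefore well defined.

Every decision is an input. If $x_w=0$, the two losers of the second round decide 0. If $x_w=1$, they decide 1, and so does the remaining agent, because it heard $x_w$ in the first round. ∎

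## 5 Conclusion

For three agents, majority agreement is a rule that propagates the decision 1. In one round of test-and-set, four applications of this rule contradict validity, and fewer cannot. A second round lets two agents learn who won the first, which is enough to solve the task.

Remark 7 extends the one-round impossibility to any $n\ge3$, for schedules with a singleton first block and any agreement condition that forbids a lone 0. The two-round algorithm relies on there being only three agents, and we have not addressed what further rounds achieve in larger systems.
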